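\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\hP{\widehat{P}}
\def\hV{\widehat{V}}
\def\hX{\widehat{X}}
\def\hpi{\widehat{\pi}}
\def\hsig{\widehat{\sigma}}
\def\bQ{\overline{Q}}

\title{A Short Proof of the Intrinsic Offline Reinforcement Learning Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{intrinsic bound} of Yin and Wang (2021) for
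Adaptive Pessimistic Value Iteration (APVI) in finite-horizon offline
reinforcement learning. With their algorithm and their coverage assumption, we
bound the suboptimality by
\begin{equation}\label{eqn:intrinsic}
O\Bigg(\sum_{h=1}^H\sum_{s,a}d^{\pi^\star}_h(s,a)
\sqrt{\frac{\Var_{P_{h,s,a}}(R+V^\star_{h+1})\,\iota}{n\,d^\mu_h(s,a)}}
+\frac{H^2\iota}{n\,\bar d_m}\Bigg),\qquad \iota=\log\frac{HSA}{\delta}.
\end{equation}
The proof telescopes a quadratic function of the value error, so it needs no
preliminary bound on that error and no auxiliary MDP. It handles the dependence
between time steps by conditioning on the future of the trajectories. The only
result it quotes is Bernstein's inequality. As a by-product, the last term has
$H^2$ in place of the original $H^3$, and this is sharp for APVI.
\end{abstract}

\tableofcontents

\section{Introduction}

An offline reinforcement learning (RL) algorithm receives $n$ trajectories of a
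behavior policy $\mu$ and must choose a good policy with no further access to the
Markov decision process (MDP). The main theorem of \citet[Theorem~4.1]{yin2021}
describes how well pessimistic value iteration does this on each instance. Its
leading term, the sum in \eqref{eqn:intrinsic}, involves only two occupancy
measures and the one-step variances of the optimal value $V^\star$. Several
minimax rates follow from it.

Two things make the theorem hard to prove. First, the algorithm's penalty uses
the variance of an estimate $\hV$, whereas the bound uses the variance of
$V^\star$. The original proof therefore bounds $\|V^\star-\hV\|_\infty$ crudely
and then goes through the analysis again. Second, $\hV_{h+1}$ and the empirical
transitions at step $h$ come from the same trajectories. Later work deals with
this by changing the algorithm or by paying for a covering argument. Is any of
this machinery needed?

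\subsection{Our contribution}

We prove the theorem (Theorem~\ref{thm:main}) with one observation for each
difficulty.
\begin{itemize}
\item Let $D=V^\star-\hV$. An error of $\Var(D)/(6H)$ in each Bellman update, of
either sign, is harmless: it cancels when one telescopes $D\pm D^2/(4H)$ in place
of $D$ (Lemma~\ref{lem:potential}). We never have to show that $D$ is small, or
that $\hV$ is pessimistic.
\item Given the data after step $h$, the function $\hV_{h+1}$ is fixed and the
trajectories are still independent. By Bayes' rule, the conditioning only
reweights the transition law by a ratio of observed to expected counts, which is
close to one (Lemma~\ref{lem:backward}).
\end{itemize}
The complete proof is Appendices~\ref{app:potential} and~\ref{app:main}. It also
saves a factor $H$ in the lower-order term, and Proposition~\ref{prop:sharp}
shows that no more can be saved for this algorithm.

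\subsection{Related work}

\citet{yin2021} deduce their theorem from a bound for an augmented MDP with
absorbing states. They prove that bound with an extended value difference lemma,
two inequalities of \citet{maurer2009}, and the crude sup-norm estimate mentioned
above. We use none of these. Their argument also treats $\hV_{h+1}$ as a fixed
function when it concentrates the transitions at step $h$. For trajectory data
this step needs justification, since the observed states $s_{h+1}$ also drive the
counts behind $\hV_{h+1}$. \citet{xiong2023} raise this objection in the linear
setting. The theorem is surveyed by \citet{yin2025}, and \citet{qiao2023} give a
private version that retains the $H^3$ term.

To remove the dependence, \citet{xie2021} split the data into $H$ parts and
\citet{li2024} use two-fold subsampling. Their results concern different
algorithms and are stated in terms of concentrability coefficients; that of
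\citet{li2024} has the advantage of not involving $\bar d_m$. See \citet{chen2026}
for a recent account of pessimistic value iteration. \citet{xiong2023} write
$\hV=V^\star-D$, as \citet{azar2017} do online and as we do here. They control
$D$ by a covering argument and a sup-norm induction, which require full coverage
and a sample size polynomial in the dimension.

Lemma~\ref{lem:potential} is a robust form of the pessimism lemma of
\citet{jin2021}. Paying for variances by telescoping a square is the familiar
total-variance argument \citep{azar2017}. \citet{zhang2021} apply it to value
errors, and \citet{xi2026} use a version with Bellman residuals along both the
optimal and the greedy policy. Closest in spirit is the \emph{quasi-optimism} of
\citet{lee2025} in online RL, which gives up exact optimism, separates a multiple
of the variance from a $1/n$ term, and absorbs it with a quadratic correction.
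What we add is the two-sided form in Lemma~\ref{lem:potential} and the backward
conditioning in Lemma~\ref{lem:backward}, which we have not seen used for this
problem.

\section{Preliminaries}\label{sec:prelim}

\textbf{Episodic MDPs.} There are $S$ states, $A$ actions and $H$ steps, and
$s_1\sim d_1$. Taking action $a$ in state $s$ at step $h$ produces a reward
$R\in[0,1]$ and a next state $s'$ with joint law $P_{h,s,a}$. We write
$P_{h,s,a}f$ and $\Var_{P_{h,s,a}}(f)$ for the mean and variance of a function
$f(R,s')$; value functions are evaluated at $s'$. The last state $s_{H+1}$
affects nothing, so we take it to be constant. Policies are Markov and may be
randomized. A policy $\pi$ has expected total reward $v^\pi$, and $d^\pi_h(s,a)$
and $d^\pi_h(s)$ are its marginals at step $h$.

\textbf{Optimal values and gaps.} Let $V^\star_{H+1}=0$,
$Q^\star_h(s,a)=P_{h,s,a}(R+V^\star_{h+1})$, $V^\star_h(s)=\max_aQ^\star_h(s,a)$
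and $v^\star=\E_{d_1}V^\star_1$. The gaps
$\Delta_h(s,a)=V^\star_h(s)-Q^\star_h(s,a)$ are nonnegative, and for every policy
\begin{equation}\label{eqn:gaps}
\sum_{h=1}^H\E_\pi\Delta_h(s_h,a_h)
=\sum_{h=1}^H\E_\pi\big[V^\star_h(s_h)-R_h-V^\star_{h+1}(s_{h+1})\big]
=v^\star-v^\pi .
\end{equation}

\textbf{Offline data.} We observe independent trajectories
$(s^\tau_h,a^\tau_h,R^\tau_h)_{h\le H}$, $\tau=1,\dots,n$, of a policy $\mu$. Let
$n_{h,s,a}$ be the number that visit $(s,a)$ at step $h$, and let $\hP_{h,s,a}$ be
the empirical law of $(R^\tau_h,s^\tau_{h+1})$ over those visits. Put
\[
\mathcal C_h=\{(s,a):d^\mu_h(s,a)>0\},\qquad
\bar d_m=\min_{h}\min_{(s,a)\in\mathcal C_h}d^\mu_h(s,a),\qquad
\iota=\log(HSA/\delta).
\]

\subsection{The coverage assumption}

\begin{assumption}[Assumption 2.3 of \citealp{yin2021}]\label{assum:cover}
For some optimal policy $\pi^\star$ and every $h$, the marginal $d^{\pi^\star}_h$
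is supported on $\mathcal C_h$.
\end{assumption}

\section{A warm-up: pessimism up to a variance}\label{sec:warmup}

This section involves no data. Take any functions $\bQ_1,\dots,\bQ_H$ with values
in $[0,H]$, and let $\hpi$ be greedy for them. Set $\hV_h(s)=\max_a\bQ_h(s,a)$,
$\hV_{H+1}=0$, and
\begin{equation}\label{eqn:defs}
D_h=V^\star_h-\hV_h,\qquad
\xi_h(s,a)=P_{h,s,a}(R+\hV_{h+1})-\bQ_h(s,a),\qquad
W_h(s,a)=\frac{\Var_{P_{h,s,a}}(D_{h+1})}{6H}.
\end{equation}
The usual pessimism argument \citep{jin2021} asks that the Bellman errors satisfy
$0\le\xi_h\le b_h$ and concludes that
$v^\star-v^{\hpi}\le\sum_h\E_{\pi^\star}b_h$. Both inequalities can be relaxed by
$W_h$ at the cost of a factor $3$.

\begin{lemma}\label{lem:potential}
Let $\pi^\star$ be optimal, let $\eta\ge0$, and let $b_h(s,a)\ge0$. Suppose that,
for every $h$,
\[
\xi_h\ge-W_h-\eta\ \text{ everywhere},\qquad
\xi_h\le W_h+b_h\ \text{ on the support of } d^{\pi^\star}_h .
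\]
Then $v^\star-v^{\hpi}\le3\sum_{h=1}^H\E_{\pi^\star}b_h(s_h,a_h)+3H\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:potential}.

\section{The intrinsic bound}\label{sec:main}

APVI starts from $\hV_{H+1}=0$ and, for $h=H,\dots,1$, computes
\begin{equation}\label{eqn:apvi}
\begin{aligned}
\Gamma_h(s,a)&=2\sqrt{\frac{\Var_{\hP_{h,s,a}}(R+\hV_{h+1})\,\iota}{n_{h,s,a}}}
+\frac{14H\iota}{n_{h,s,a}},\\
\bQ_h(s,a)&=\max\big\{\hP_{h,s,a}(R+\hV_{h+1})-\Gamma_h(s,a),\,0\big\},
\qquad \hV_h(s)=\max_a\bQ_h(s,a),
\end{aligned}
\end{equation}
with $\bQ_h(s,a)=0$ if $n_{h,s,a}=0$. It returns any greedy policy $\hpi$. This is
Algorithm~1 of \citet{yin2021}, with the same constants.\footnote{Their pseudocode
also caps $\bQ_h$ at $H-h+1$; by induction, \eqref{eqn:apvi} never exceeds this
cap. At unvisited pairs it subtracts $CH\iota$ for an unspecified constant $C$,
which gives $\bQ_h=0$ for any $C\ge2$ when $A\ge2$. The variance in their penalty
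can also be read as the sum of the sample variances of $R$ and $\hV_{h+1}$.
Appendix~\ref{app:variant} covers that reading.}

\begin{theorem}[Intrinsic bound]\label{thm:main}
There is an absolute constant $C$ with the following property. Under
Assumption~\ref{assum:cover}, for all $n\ge1$ and $0<\delta<1$, with probability
at least $1-\delta$ the output of APVI satisfies
\begin{equation}\label{eqn:main}
0\le v^\star-v^{\hpi}\le
27\sum_{h=1}^H\sum_{(s,a)\in\mathcal C_h}d^{\pi^\star}_h(s,a)
\sqrt{\frac{\Var_{P_{h,s,a}}(R+V^\star_{h+1})\,\iota}{n\,d^\mu_h(s,a)}}
+\frac{CH^2\iota}{n\,\bar d_m}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~4.1 of \citet{yin2021} is \eqref{eqn:main} with an unspecified leading
constant, the remainder $\widetilde O(H^3/(n\bar d_m))$, and the restriction
$n>c_0\iota/\bar d_m$. It therefore follows from Theorem~\ref{thm:main}. No
logarithms or higher-order terms are hidden in \eqref{eqn:main}.
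\end{remark}

\subsection{Sharpness in deterministic systems}

In a deterministic MDP the sum in \eqref{eqn:main} vanishes. The remaining term
is then the true worst-case order of the loss of APVI (see
Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
Let $S=1$, $A=2$, $0<p\le1/5$ and $n\ge100H\iota/p$. There are a deterministic MDP
and a behavior policy covering both actions, with $\bar d_m=p$, for which APVI has
$v^\star-v^{\hpi}=4H^2\iota/(n\bar d_m)$ with probability at least $1-\delta$.
\end{proposition}

\section{Sketch of the Analysis}

Write $\eps^2=\iota/(n\bar d_m)$. If the update \eqref{eqn:apvi} were applied to
$V^\star_{h+1}$ with the true variance in the penalty, Bernstein's inequality
would put the Bellman error between $0$ and a multiple of the square root in
\eqref{eqn:main}, up to $O(H\eps^2)$. Conditioning on the future shows that using
$\hV_{h+1}$ and the sample variance changes this error by
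$O\big(\eps\sqrt{\Var(D_{h+1})}+H\eps^2\big)$. By the AM--GM inequality, the change
is at most $W_h+O(H\eps^2)$. Lemma~\ref{lem:potential} disposes of $W_h$, and the
$H$ remaining terms add up to $O(H^2\eps^2)$.

\section{Discussion and Conclusion}

The intrinsic bound follows from a one-step estimate and two telescoping sums,
for the algorithm run on all of the data. The argument never asks $\hV$ to be
uniformly close to $V^\star$. This is why partial coverage needs no auxiliary
MDP: the two functions may be far apart at states that $\pi^\star$ avoids.

We have not revisited the lower bounds or the assumption-free extension of
\citet{yin2021}, which are separate results. Our conditioning argument uses two
features of their setting: $\mu$ is Markov, and each step has its own empirical
model. It does not cover history-dependent behavior policies, or estimators that
pool the steps of a time-homogeneous MDP.

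\appendix
\clearpage
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Let $\phi_\pm(x)=x\pm x^2/(4H)$. Both functions have slope between $1/2$ and $3/2$
on $[-H,H]$, and all their arguments below lie in this interval. Fix $(h,s,a)$,
write $P=P_{h,s,a}$, and put $G=Q^\star_h(s,a)-\bQ_h(s,a)$. By \eqref{eqn:defs},
\[
G=PD_{h+1}+\xi_h,\qquad
P\phi_\pm(D_{h+1})=\phi_\pm(PD_{h+1})\pm\tfrac32W_h .
\]

\textbf{Step 1: along $\pi^\star$.} If $d^{\pi^\star}_h(s,a)>0$, then
$\Delta_h(s,a)=0$ by \eqref{eqn:gaps}, so $D_h(s)\le G$. Hence
\[
\phi_+(D_h(s))\le\phi_+(PD_{h+1})+\tfrac32(W_h+b_h)=P\phi_+(D_{h+1})+\tfrac32b_h .
\]

\textbf{Step 2: along $\hpi$.} If $\hpi_h(a|s)>0$, then $D_h(s)=G+\Delta_h$. Hence
\begin{align*}
\phi_-(D_h(s))\ge\phi_-(G)+\tfrac12\Delta_h
&\ge\phi_-(PD_{h+1})-\tfrac32(W_h+\eta)+\tfrac12\Delta_h\\
&=P\phi_-(D_{h+1})-\tfrac32\eta+\tfrac12\Delta_h .
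\end{align*}

Take expectations under $\pi^\star$ in Step~1 and under $\hpi$ in Step~2, and sum
over $h$. Both sums telescope, and $D_{H+1}=0$. With \eqref{eqn:gaps} and
$\phi_-\le\phi_+$, this gives
\[
\tfrac12(v^\star-v^{\hpi})-\tfrac32H\eta
\;\le\;\E_{d_1}\phi_-(D_1)\;\le\;\E_{d_1}\phi_+(D_1)
\;\le\;\tfrac32\sum_{h=1}^H\E_{\pi^\star}b_h(s_h,a_h),
\]
which is the claim.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eps=\sqrt{\iota/(n\bar d_m)}$. The theorem is trivial if $A=1$. It is also
trivial if $\eps>1/10$, since then $100H^2\eps^2>H$. So assume $A\ge2$, which gives
$e^{-\iota}\le1/2$, and $\eps\le1/10$. The notation $O(\cdot)$ bounds an absolute
value and hides only absolute constants.

Let $\mathcal E$ be the event that
\begin{equation}\label{eqn:counts}
\left|\frac{n_{h,s,a}}{n\,d^\mu_h(s,a)}-1\right|\le5\eps
\qquad\text{for all $h$ and all }(s,a)\in\mathcal C_h .
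\end{equation}
Since $4\eps+\frac{16}3\eps^2\le5\eps$, Bernstein's inequality
(Lemma~\ref{lem:bernstein}) with $L=8\iota$ gives
$\P(\mathcal E^c)\le2HSA\,e^{-8\iota}$. Pairs outside $\mathcal C_h$ are almost
surely unvisited.

For fixed $h$ and $(s,a)\in\mathcal C_h$, abbreviate $P=P_{h,s,a}$,
$\hP=\hP_{h,s,a}$, $N=n_{h,s,a}$ and $m=n\,d^\mu_h(s,a)$. Let $\sigma(f)$ and
$\hsig(f)$ be the standard deviations of $f$ under $P$ and $\hP$. We have
$\iota/m\le\eps^2$, and $N\ge m/2$ on $\mathcal E$. Let $\mathcal F$ be generated by
the later data $(s^\tau_t,a^\tau_t,R^\tau_t)_{t>h,\,\tau\le n}$. It determines
$\hV_{h+1}$.

\begin{lemma}[Conditioning on the future]\label{lem:backward}
Let $f(R,s')$ be a random function determined by $\mathcal F$, with $|f|\le B$.
On $\mathcal E$, outside an event of probability at most $2e^{-8\iota}$,
\[
\hP f-Pf=O\big(\eps\,\sigma(f)+B\eps^2\big).
\]
\end{lemma}

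\begin{proof}
Put $g=f-Pf$ and
$Z_\tau=\mathbf 1\{(s^\tau_h,a^\tau_h)=(s,a)\}\,g(R^\tau_h,s^\tau_{h+1})$, so that
$\sum_\tau Z_\tau=N\,\hP g$. Given $\mathcal F$, the function $g$ is fixed and the
$Z_\tau$ are independent. By the Markov property, the conditional law of
$(s^\tau_h,a^\tau_h,R^\tau_h)$ depends only on $y=s^\tau_{h+1}$. Bayes' rule gives,
for $k=1,2$,
\[
\E[Z_\tau^k\mid\mathcal F]
=\frac{d^\mu_h(s,a)}{d^\mu_{h+1}(y)}\,P\big(g^k\,\mathbf 1\{s'=y\}\big).
\]
Summing over $\tau$,
\[
\sum_\tau\E[Z^k_\tau\mid\mathcal F]=m\,P(wg^k),\qquad\text{where}\quad
w(s')=\frac{\#\{\tau:s^\tau_{h+1}=s'\}}{n\,d^\mu_{h+1}(s')}.
\]
The denominator is positive on the support of $P$. Apply Bernstein's inequality
given $\mathcal F$, with $L=8\iota$. With probability at least $1-2e^{-8\iota}$,
\[
N\,\hP g=m\,P(wg)+O\Big(\sqrt{m\,\iota\,P(wg^2)}+B\iota\Big).
\]
Now suppose that $\mathcal E$ also holds. Adding the counts in \eqref{eqn:counts}
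over the actions at step $h+1$ gives $|w-1|\le5\eps$; for $h=H$ we have $w=1$.
Since $Pg=0$, it follows that $|P(wg)|=|P((w-1)g)|\le5\eps\,\sigma(f)$ and
$P(wg^2)\le\frac32\sigma(f)^2$. Divide by $N\ge m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Lemma~\ref{lem:potential}, working on $\mathcal E$ and
adding up the failure probabilities at the end. Fix $h$ and
$(s,a)\in\mathcal C_h$, and put
\[
X=R+V^\star_{h+1},\qquad \hX=R+\hV_{h+1},\qquad D=X-\hX=D_{h+1},\qquad
u=\sigma(X)\sqrt{\iota/N}.
\]
Both $X$ and $\hX$ take values in $[0,H]$. By \eqref{eqn:apvi},
$\xi_h(s,a)=\min\{\zeta,P\hX\}$, where
\begin{equation}\label{eqn:zeta}
\zeta=P\hX-\hP\hX+\Gamma_h(s,a)=(PX-\hP X)+(\hP D-PD)+\Gamma_h(s,a).
\end{equation}
We bound these three terms in turn.

\textbf{Step 1: the fixed function.} Given $(s^\tau_h,a^\tau_h)_{\tau\le n}$, the
$N$ observations at $(s,a)$ are independent with law $P$. Bernstein's inequality,
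with $L=2\iota$ on the left and $L=8\iota$ on the right, gives
\[
-2u-O(H\eps^2)\le PX-\hP X\le4u+O(H\eps^2).
\]

\textbf{Step 2: the value error.} Lemma~\ref{lem:backward} gives
$\hP D-PD=O(\eps\,\sigma(D)+H\eps^2)$.

\textbf{Step 3: the penalty.} Apply Lemma~\ref{lem:backward} to $g=\hX-P\hX$ and to
$g^2$. Since $|g|\le H$ and $\sigma(g^2)\le H\sigma(\hX)$,
\[
\hsig(\hX)^2-\sigma(\hX)^2=(\hP g^2-Pg^2)-(\hP g)^2
=O\big(H\eps\,\sigma(\hX)+H^2\eps^2\big).
\]
Therefore $\hsig(\hX)-\sigma(\hX)=O(H\eps)$: this is immediate if
$\hsig(\hX)+\sigma(\hX)\le H\eps$, and otherwise we divide by that sum. Also
$|\sigma(\hX)-\sigma(X)|\le\sigma(D)$ by the triangle inequality. Hence
\[
\Gamma_h(s,a)=2u+O\big(\eps\,\sigma(D)+H\eps^2\big).
\]

\textbf{Step 4: conclusion.} Substituting into \eqref{eqn:zeta} gives
$-\rho\le\zeta\le6u+\rho$, where, for an absolute constant $K$,
\[
\rho=K\big(\eps\,\sigma(D)+H\eps^2\big)\le\frac{\sigma(D)^2}{6H}+\eta=W_h(s,a)+\eta,
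\qquad \eta:=\big(\tfrac32K^2+K\big)H\eps^2 .
\]
Since $P\hX\ge0$, the same bounds hold for $\xi_h(s,a)=\min\{\zeta,P\hX\}$. Using
$N\ge m/2$, we obtain on $\mathcal C_h$
\[
-W_h-\eta\le\xi_h\le W_h+b_h,\qquad b_h(s,a):=9\,\sigma(X)\sqrt{\iota/m}+\eta .
\]
Outside $\mathcal C_h$ we have $\bQ_h=0$, so $\xi_h\ge0$. No upper bound is needed
there, by Assumption~\ref{assum:cover}. Lemma~\ref{lem:potential} now gives
\eqref{eqn:main}, with remainder $6H\eta=O(H^2\eps^2)$.

For each $(h,s,a)$ we excluded one tail of probability at most $e^{-2\iota}$ and
nine of probability at most $e^{-8\iota}$: two for $\mathcal E$, one in Step~1, and
six in the three uses of Lemma~\ref{lem:backward}. The total is at most
\[
HSA\,\big(e^{-2\iota}+9e^{-8\iota}\big)
=\delta\,\big(e^{-\iota}+9e^{-7\iota}\big)
\le\delta\,\big(\tfrac12+\tfrac9{128}\big)<\delta.\qedhere
\]
\end{proof}

\section{Remaining derivations for Section~\ref{sec:main}}

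\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\eps^2=\iota/(np)\le1/(100H)$. At every step, action $1$ pays $1$, action $2$
pays $1-4H\eps^2$, and $\mu$ chooses action $1$ with probability $p$. The event
$\mathcal E$ in \eqref{eqn:counts} has probability at least $1-\delta$. On it, at
each step, action $1$ is seen between $np/2$ and $3np/2$ times, so action $2$ is
seen at least $7np/2$ times. All sample variances vanish. The penalized reward of
action $1$ is thus at most $1-\frac{28}3H\eps^2$, and that of action $2$ is at
least $1-8H\eps^2>0$. APVI chooses action $2$ at every step and loses
$4H^2\eps^2$.\qed

\subsection{The penalty with separate sample variances}\label{app:variant}

Suppose, as \citet{yin2021} do, that $R$ and $s'$ are independent under $P$, and
let the penalty use $\hsig(R)^2+\hsig(\hV_{h+1})^2$ in place of $\hsig(\hX)^2$.
The argument of Step~3, applied to $R$ and $\hV_{h+1}$ separately, puts each
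sample standard deviation within $O(H\eps)$ of the true one. By the triangle
inequality in $\mathbb R^2$,
\[
\big(\hsig(R)^2+\hsig(\hV_{h+1})^2\big)^{1/2}=\sigma(\hX)+O(H\eps).
\]
The rest of the proof is unchanged, with $13$ tails in place of $9$.

\section{Assisting lemma}

\begin{lemma}[Bernstein's inequality; see \citealp{boucheron2013}, Section 2.8]
\label{lem:bernstein}
Let $Z_1,\dots,Z_k$ be independent, with $|Z_i-\E Z_i|\le B$ and
$\sum_i\Var(Z_i)\le v$. For every $L>0$,
\[
\P\Big[\sum_{i=1}^k(Z_i-\E Z_i)>\sqrt{2vL}+\tfrac23BL\Big]\le e^{-L},
\]
and the same bound holds for the lower tail.
\end{lemma}

\end{document}
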